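# A Direct Proof of the Connection between One-Step RL and Critic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline RL algorithm can guard against scarce data by improving its policy only once (one-step RL) or by penalizing its value estimates (critic regularization). Eysenbach, Geist, Levine and Salakhutdinov (2023) proved that, with a cross-entropy critic and a coefficient of 1, the two approaches give the actor the same objective. Their proof solves a weighted classification problem, changes variables, and appeals to the convergence theorem for policy evaluation. We give a self-contained proof that consists of one derivative and one substitution. It shows that the TD targets of the regularized critic are, up to a vanishing remainder, the partial sums of the series that defines the behavioral Q-function. The same calculation settles the case in which the learned policy omits an action of the dataset. There the critic update has no minimizer and the identity depends on a convention, but the two methods still select the same policy.

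## 1 Introduction

An agent that learns from a fixed dataset has no way to test an action that its critic overrates. *One-step RL* responds by evaluating only the policy $\beta$ that collected the data, and then improving on it once. *Critic regularization* evaluates the learned policy $\pi$, but pushes down the values of the actions that $\pi$ prefers.

Eysenbach et al. (2023, Theorem 4.3) showed that these two responses can coincide. They follow the sequence of regularized critics. This sequence obeys a Bellman recursion distorted by importance weights, so their proof has to find the weights, remove them by a change of variables, and restore them at the end.

In this paper, we follow the TD targets, which the algorithm already computes. The key observation is that a target depends on the critic $Q$ only through the product $\pi Q$, and that setting the derivative of the loss to zero gives exactly this product:
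$$\pi\cdot(\text{new critic})=\beta\cdot(\text{old target}).$$
Each target is therefore a backup of the previous target under $\beta$, and the critic drops out of the recursion.

Our main contribution is the resulting proof, which is a few lines long and uses no outside result. It works under the original assumptions, allows stochastic dynamics, and includes convergence from every nonnegative initial critic. We also treat policies with smaller support than $\beta$. The published hypothesis admits these policies, but the published proof divides by zero at them.

## 2 Related Work

One-step methods include reward-weighted regression (Peters & Schaal, 2007) applied once to a fixed dataset, and the algorithms of Brandfonbrener et al. (2021). The standard example of critic regularization is CQL (Kumar et al., 2020). Its analysis begins by differentiating a penalized tabular loss, and we borrow that opening step.

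Several papers relate a modified critic to a regularized actor. Kumar et al. (2020, Theorem 3.5) identify the divergence penalty implicit in CQL. Goo & Niekum (2022) match penalized soft policy iteration with KL-regularized policy iteration. Kim & Oh (2026) use multi-step backups to draw a conservative critic towards the behavioral values. These results concern other updates than the one studied here.

The closest work is Eysenbach et al. (2023), which contains the only earlier proof of the theorem that we know. The algorithm, the theorem, and the discovery that the penalty turns a backup under $\pi$ into a backup under $\beta$ are theirs. Our change of viewpoint is an instance of a familiar device, sometimes called the rolling rule: an iteration that alternates two maps can be read starting from either map. Sec. 4 compares the two proofs step by step.

## 3 Preliminaries

We first fix notation, and then recall the two methods as Eysenbach et al. (2023) define them.

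### 3.1 Notation

The MDP has finitely many states and actions, dynamics $p(s'\mid s,a)$, rewards $r(s,a)>0$ and discount $\gamma\in[0,1)$. The data distribution is $p(s,a)=p(s)\beta(a\mid s)$. We take $p(s)>0$ at every state, as is needed for the data to define $\beta(\cdot\mid s)$. The behavioral Q-function is
$$Q^\beta(s,a)=\mathbb E^\beta_{s,a}\Big[\sum_{k\ge0}\gamma^k r(s_k,a_k)\Big],$$
where $\mathbb E^\beta_{s,a}$ averages over trajectories that start at $(s_0,a_0)=(s,a)$ and then follow $\beta$.

### 3.2 Classifier Actor Critic

Fix a policy $\pi$ and an initial table $Q_0\ge0$. At iteration $t$, the algorithm computes the exact TD target
$$y_t(s,a)=r(s,a)+\gamma\sum_{s',a'}p(s'\mid s,a)\,\pi(a'\mid s')\,Q_t(s',a').\tag{1}$$
It then fits a positive table $Q$ to this target, using the cross-entropy loss
$$\mathcal L(Q,y_t)=-\mathbb E_{p(s)\beta(a\mid s)}\Big[y_t\log\frac{Q}{Q+1}+\log\frac1{Q+1}\Big].$$
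Here and below, we omit the arguments of $Q$, $y_t$, $\pi$ and $\beta$ when they are $s$ and $a$.

**One-step RL.** The critic evaluates $\beta$, and the actor maximizes
$$\mathbb E_{p(s)\pi(a\mid s)}\Big[\log Q^\beta+\log\frac{\beta}{\pi}\Big].\tag{2}$$

**Critic regularization.** The critic is updated with a penalty:
$$Q_{t+1}\in\operatorname*{arg\,min}_{Q>0}\ \mathcal L(Q,y_t)+\lambda\sum_{s,a}p(s)\,(\pi-\beta)\log(Q+1).\tag{3}$$
With $Q_r^\pi=\lim_t Q_t$, the actor maximizes
$$\mathbb E_{p(s)\pi(a\mid s)}\big[\log Q_r^\pi\big].\tag{4}$$
Unless stated otherwise, $\lambda=1$.

## 4 A Direct Connection between One-Step RL and Critic Regularization

This section contains the whole proof of the main theorem. The supplementary results of Secs. 4.1 and 4.2 are proved in the appendices. We start by identifying the TD targets.

**Lemma 4.1.** *Let $\pi$ be any policy, and let $Q_1,Q_2,\dots$ be produced by Eq. 3. Then, at every state and action,*
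$$\pi\,Q_{t+1}=\beta\,y_t\qquad\text{and}\qquad\lim_{t\to\infty}y_t=Q^\beta.$$

*Proof.* The derivative of the loss in Eq. 3 with respect to the entry $Q(s,a)$ is
$$p(s)\Big[\frac{\beta\,(Q-y_t)}{Q(Q+1)}+\frac{\pi-\beta}{Q+1}\Big]=p(s)\,\frac{\pi Q-\beta y_t}{Q(Q+1)}.\tag{5}$$
It vanishes at the minimizer, so $\pi Q_{t+1}=\beta y_t$. Substituting this into Eq. 1 gives
$$y_{t+1}(s,a)=r(s,a)+\gamma\sum_{s',a'}p(s'\mid s,a)\,\beta(a'\mid s')\,y_t(s',a').\tag{6}$$
Applying Eq. 6 $t$ times,
$$y_t(s,a)=\mathbb E^\beta_{s,a}\Big[\sum_{k<t}\gamma^k r(s_k,a_k)+\gamma^t y_0(s_t,a_t)\Big].$$
This tends to $Q^\beta(s,a)$, because $r$ and $y_0$ are bounded and $\gamma<1$. ∎

The main theorem is the logarithm of this lemma.

**Theorem 4.2** (Eysenbach et al., 2023, Theorem 4.3). *Suppose that $\pi(a\mid s)>0$ implies $\beta(a\mid s)>0$, and let $Q_1,Q_2,\dots$ be produced by Eq. 3 with $\lambda=1$. Then the limit $Q_r^\pi(s,a)$ exists wherever $\pi(a\mid s)>0$, and at every state $s$,*
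$$\mathbb E_{\pi(a\mid s)}\big[\log Q_r^\pi(s,a)\big]=\mathbb E_{\pi(a\mid s)}\Big[\log Q^\beta(s,a)+\log\frac{\beta(a\mid s)}{\pi(a\mid s)}\Big].\tag{7}$$

*Proof.* Where $\pi>0$, Lemma 4.1 gives $Q_{t+1}\to Q^\beta\beta/\pi>0$. Take logarithms and average over $\pi$. ∎

The original statement prints $\log\pi$ in the last denominator, a misprint that does not recur in its proof. No separate lemma is needed for the one-step critic. When $\pi=\beta$ the penalty is zero, and Lemma 4.1 says that this critic converges to $Q^\beta$ on the data.

**What has become simpler?** The table lists the steps in Appendix A.2 of Eysenbach et al. (2023).

| Original proof | This proof |
|---|---|
| Regroup the loss into positive and negative examples | Not needed |
| Quote the Bayes-optimal classifier and solve it for $Q$ | One derivative (Eq. 5) |
| Introduce $\tilde Q=Q\pi/\beta$, rewrite the update, and cancel importance weights at $(s,a)$ and at $(s',a')$ | One substitution (Eq. 6) |
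| Cite the convergence theorem for policy evaluation | The definition of $Q^\beta$ |
| Undo the change of variables | Not needed |

In the tabular setting, the auxiliary critic $\tilde Q_{t+1}$ of the original proof equals $y_t$ wherever it is defined, so it never had to be constructed. The new argument also needs less information. The change of variables requires a closed form for every entry of the critic. Eq. 6 requires only one equation per state,
$$\mathbb E_{\pi(a\mid s)}[Q_{t+1}]=\mathbb E_{\beta(a\mid s)}[y_t].\tag{8}$$
As a result, the targets converge even for restricted critics on which the change of variables fails (Sec. 4.2).

**Limitations.** Like the original theorem, ours assumes exact targets and exact minimization. It compares two objectives, and does not say that alternating actor and critic updates converge.

### 4.1 What if the policy omits an action of the dataset?

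Eq. 5 also tells us when the update is defined. The loss is a sum of functions of single entries, and the derivative of each has the sign of $\pi Q-\beta y_t$. So the minimizers are exactly the positive solutions of $\pi Q=\beta y_t$. Since $y_t>0$, a solution exists if and only if $\pi$ and $\beta$ have the same support. Entries outside both supports play no role.

If $\pi=0<\beta$ at some entry, the loss keeps decreasing as that entry grows, and Eq. 3 produces no critic. There are two natural ways to define $Q_r^\pi$ on the support of such a policy.

* **Smoothing.** Run the update for $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\beta$, and set $Q_r^\pi=\lim_{\epsilon\downarrow0}Q_r^{\pi_\epsilon}$.
* **Dropping.** Update only the entries with $\pi>0$. This amounts to allowing $Q=\infty$ elsewhere, with $0\cdot\infty=0$ in Eq. 1.

Both agree with Eq. 3 when the supports are equal.

**Proposition 4.3.** *Consider all policies $\pi$ whose support is contained in that of $\beta$.*

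1. *With smoothing, Eq. 7 holds for every such $\pi$.*
2. *With dropping, Eq. 7 holds with $\le$ in place of $=$.*
3. *With either convention, the objectives in Eqs. 2 and 4 have the same unique maximizer, $\pi^*(a\mid s)\propto\beta(a\mid s)Q^\beta(s,a)$.*

The inequality in part 2 can be strict (Sec. 5). Under that convention the published identity is therefore false for some policies, but its conclusion that both methods select the same policy remains true.

### 4.2 Extensions of the Analysis

The proof carries over to three other settings (Appendix B). *First*, it covers coefficients $\lambda<1$ when the backup uses a mixture of $\pi$ and $\beta$. *Second*, it covers the squared loss with a squared penalty. *Third*, the targets still converge to $Q^\beta$ when the critic is restricted to a class with one free scale per state.

## 5 A Numerical Example

We illustrate the results on an MDP that can be solved by hand. It has one state, two actions, $r=(1,3)$, $\gamma=\frac12$ and $\beta=(\frac12,\frac12)$. Thus $Q^\beta=(3,5)$. We start from $Q_0=0$.

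**Do the targets depend on the policy?** The two policies below have very different critics. As Eq. 6 predicts, they have the same targets at every iteration.

| $t$ | $y_t$, for both policies | $Q_{t+1}$ for $\pi=(\frac14,\frac34)$ | $Q_{t+1}$ for $\pi=(\frac34,\frac14)$ |
|---|---|---|---|
| $0$ | $(1,3)$ | $(2,2)$ | $(\frac23,6)$ |
| $1$ | $(2,4)$ | $(4,\frac83)$ | $(\frac43,8)$ |
| $2$ | $(\frac52,\frac92)$ | $(5,3)$ | $(\frac53,9)$ |
| $\infty$ | $(3,5)$ | $(6,\frac{10}3)$ | $(2,10)$ |

**Does the convention matter?** Take $\pi=(1,0)$. The right side of Eq. 7 is $\log\frac32$, and smoothing gives the same value on the left. With dropping, the update for the first action is $Q_{t+1}=\frac12(1+\frac12Q_t)$. Its limit is $\frac23$, so the left side is $\log\frac23$.

## 6 Conclusion

The equivalence of one-step RL and critic regularization follows from the optimality condition $\pi Q_{t+1}=\beta y_t$. Its left side is what the next TD target reads from the critic, so the targets accumulate the returns of the behavioral policy. The same condition shows for which policies the update is defined.

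# Appendices

Appendix A proves Proposition 4.3, and Appendix B proves the extensions. Theorem 4.2 depends on neither.

## A Proof of Proposition 4.3

**Part 1.** For $0<\epsilon\le1$, the policy $\pi_\epsilon$ has the same support as $\beta$. On that support, Lemma 4.1 gives $Q_r^{\pi_\epsilon}=Q^\beta\beta/\pi_\epsilon$. Where $\pi>0$, this tends to $Q^\beta\beta/\pi$, and Eq. 7 follows.

**Part 2.** Eq. 5 vanishes at the entries with $\pi>0$, and the other entries contribute nothing to Eq. 1. Hence Eq. 6 holds with its sum restricted to pairs with $\pi(a'\mid s')>0$. Let $T\in\{1,2,\dots,\infty\}$ be the first time $k\ge1$ at which $\pi(a_k\mid s_k)=0$. Applying the restricted recursion $t$ times gives
$$y_t(s,a)=\mathbb E^\beta_{s,a}\Big[\sum_{k<\min(t,T)}\gamma^k r(s_k,a_k)+\mathbf 1\{T>t\}\,\gamma^t y_0(s_t,a_t)\Big].$$
Therefore, where $\pi>0$,
$$Q_r^\pi=\frac\beta\pi\;\mathbb E^\beta_{s,a}\Big[\sum_{k<T}\gamma^k r(s_k,a_k)\Big].$$
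Rewards are positive, so $0<Q_r^\pi\le Q^\beta\beta/\pi$. Take logarithms and average over $\pi$.

**Part 3.** We use the standard solution of a KL-regularized problem. Let $V^\beta(s)=\sum_a\beta Q^\beta$, so that $\pi^*=\beta Q^\beta/V^\beta$. The objective in Eq. 2 equals
$$\mathbb E_{p(s)}\Big[\log V^\beta(s)-\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^*(\cdot\mid s)\big)\Big].$$
A KL divergence is nonnegative, and is zero only when its arguments agree. So $\pi^*$ is the unique maximizer of Eq. 2. By parts 1 and 2, Eq. 4 never exceeds Eq. 2. The two are equal at $\pi^*$ by Theorem 4.2, because $\pi^*$ has the same support as $\beta$. Thus $\pi^*$ is also the unique maximizer of Eq. 4. ∎

## B Other Coefficients, Losses and Critics

### B.1 Smaller coefficients

Let $0\le\lambda<1$, let the support of $\pi$ be contained in that of $\beta$, and put $\mu=\lambda\pi+(1-\lambda)\beta$. Then $\mu$ has the same support as $\beta$, and $\lambda(\pi-\beta)=\mu-\beta$. If the backup in Eq. 1 uses $\mu$, then Eq. 3 is the update for $\mu$ with coefficient 1. Lemma 4.1 gives $Q_t\to Q^\beta\beta/\mu$ on the support of $\beta$. The actor objective at each state is therefore $\mathbb E_\pi[\log Q^\beta+\log(\beta/\mu)]$. This is the formula in Appendix B of Eysenbach et al. (2023), whose mixture weight is our $1-\lambda$.

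### B.2 Is the cross-entropy loss needed?

Replace the loss in Eq. 3 by
$$\sum_{s,a}p(s)\big[\beta\,(Q-y_t)^2+(\pi-\beta)\,Q^2\big].$$
Its derivative is $2p(s)(\pi Q-\beta y_t)$, so the proofs of Lemma 4.1 and Theorem 4.2 apply unchanged. Eysenbach et al. (2023, Appendix B) mention a squared-loss version of their result without proof. The penalty here is quadratic, whereas that of CQL is linear.

### B.3 Restricted critics

Let $\mathcal F$ be a set of positive tables with the following property. If $Q\in\mathcal F$ and $s$ is a state, then multiplying all the values $Q(s,\cdot)/(Q(s,\cdot)+1)$ by $e^b$ gives another table in $\mathcal F$, for all $b$ near $0$. Suppose that each $Q_{t+1}$ minimizes the loss in Eq. 3 over $\mathcal F$.

Along this rescaling, $dQ/db=Q(Q+1)$ at the state $s$. By Eq. 5, the derivative of the loss at $b=0$ is $p(s)\sum_a(\pi Q-\beta y_t)$. It vanishes at $Q_{t+1}$, which is Eq. 8. Eq. 6 follows, and so $y_t\to Q^\beta$ as before.

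For example, let $\mathcal F$ consist of the positive tables that ignore the action. Then Eq. 8 gives $Q_t\to V^\beta$. The auxiliary critic $Q_t\pi/\beta$ of the original proof tends to $V^\beta\pi/\beta$, which in general differs from $Q^\beta$, while the targets still tend to $Q^\beta$.
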